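# Fast information forces mixed normality: estimation for Lipschitz diffusions with a multiplicative drift parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the equation $dX_t=\mu U(X_t)dt+\sqrt\sigma V(X_t)dW_t$ in $\mathbb R^d$, where $U$ and $V$ are Lipschitz and $V$ is bounded with bounded inverse. If the observed information for $\mu$ grows faster than $T^2$, the studentized maximum likelihood estimator is asymptotically standard normal and asymptotically independent of the information. Nothing else is assumed about the dynamics. If the information grows faster than $T$ and $\mu\ne0$, the same holds outside a set of horizons of measure $o(\sqrt T)$ in $[0,T]$. Neither threshold can be lowered. We then take $n$ observations with step $h_n\to0$, and assume that the information has a deterministic order $\beta_n\gg1+nh_n^2$. One contrast function gives the optimal rate $\sqrt{\beta_n}$ for $\mu$ and the rate $\sqrt n$ for $\sigma$. Its drift estimator is efficient if $\beta_n\gg n^2$, or if $V$ is constant and the continuously observed model is mixed normal.

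**Keywords** Non-ergodic diffusions · Local asymptotic mixed normality · Discrete observations · Rates of convergence · Trajectory fitting · Coupling

## 1 Introduction

### 1.1 Model

Let $W$ be a $d$-dimensional Wiener process, and let $X$ solve

$$X_0=x_0,\qquad dX_t=\mu U(X_t)\,dt+\sqrt\sigma\,V(X_t)\,dW_t. \tag{1}$$

The parameter $\vartheta=(\mu,\sigma)$ ranges over a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$. The true value $\vartheta_0=(\mu_0,\sigma_0)$ is an interior point, and $P$, $E$ refer to it. The following is assumed throughout.

**Assumption (A)** The maps $U:\mathbb R^d\to\mathbb R^d$ and $V:\mathbb R^d\to\mathbb R^{d\times d}$ are Lipschitz. Each $V(x)$ is invertible, and $V$, $V^{-1}$ are bounded.

Put $a=VV^\top$, $g=V^{-1}U$ and $S=|g|^2$. The information and the score for $\mu$ are

$$I_T=\frac1{\sigma_0}\int_0^TS(X_t)\,dt,\qquad M_T=\frac1{\sqrt{\sigma_0}}\int_0^Tg(X_t)^\top dW_t .$$

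On $[0,T]$, the likelihood ratio of $(\mu_0+u,\sigma_0)$ to $\vartheta_0$ is $\exp(uM_T-u^2I_T/2)$. The maximum likelihood estimator $\tilde\mu_T$ based on the whole path therefore satisfies

$$Z_T:=\sqrt{I_T}\,(\tilde\mu_T-\mu_0)=M_T/\sqrt{I_T}\quad\text{on }\{I_T>0\}.$$

Discrete observations are taken at $t_i=ih_n$, $0\le i\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $U,V,\Theta,\vartheta_0$.

### 1.2 Inference without ergodicity

Jacod (2006) constructed $(\sqrt{T_n},\sqrt n)$-consistent estimators under identifiability conditions that do not involve recurrence. Shimizu (2012a) treated (1) with $d=1$ under tightness of a weighted information, normalized at an arbitrary rate. Without weights, his Case 1 is $\beta_n=O(T_n)$ and his Case 2 is $\beta_n/T_n\to\infty$, where $\beta_n$ is the order of $I_{T_n}$. His limit laws assume joint convergence of the score and the information. He asked for a contrast function that is always rate-optimal, and left open the rate of the trajectory-fitting estimator of Kasonga (1990).

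The usual limit theorems rest on a description of the long-time behaviour of $X$. General martingale results require the normalized information to converge in probability; see Feigin (1976), Luschgy (1992) and van Zanten (2000). Dietz and Kutoyants (2003) verified this for particular transient models. Regeneration and regular variation give local asymptotic mixed normality (LAMN) in certain null-recurrent models; see Höpfner and Kutoyants (2003) and Höpfner and Zeller (2017). For discrete data, likelihood theory is available in ergodic models (Gobet 2002; Nguyen 2026; Ning 2026) and for the non-recurrent Ornstein–Uhlenbeck process (Shimizu 2012b).

No such description exists for a general Lipschitz field, whose flow may be chaotic. We show that in Case 2, with $\mu_0\neq0$, it is not needed. The reason is as follows. Multiplying $\mu$ by $c$ amounts to running time $c$ times faster and dividing $\sigma$ by $c$. A local alternative has $|c-1|$ of order $I_T^{-1/2}$. A feedback control keeps the paths with the two values of $\sigma$ close, at an entropy cost of order $(c-1)^2T$. In Case 2 this cost vanishes. A local alternative then acts on the law of the information only by shifting the horizon, by about $T/\sqrt{I_T}$.

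Three ingredients are borrowed. The link between mixed normality and local invariance of the law of the information is classical; see Sweeting (1980), Le Cam and Yang (1990) and Jeganathan (1995). Feedback combined with Girsanov's theorem is the generalized coupling method of Hairer, Mattingly and Scheutzow (2011) and Kulik and Scheutzow (2020). Estimating functions built from exact conditional moments were used by Bibby and Sørensen (1995) and Jacod (2006).

Section 2 fixes the terminology, and Sect. 3 states the results. Section 4 gives examples, including those which show sharpness. Section 5 contains concluding remarks, and Sect. 6 the proofs.

## 2 Rates for information and mixed normality

**Definition 1** For given horizons $T_n\to\infty$ and positive numbers $\beta_n$, we write $X\in\mathcal D(\beta_n)$ if $I_{T_n}/\beta_n$ and $\beta_n/I_{T_n}$ are tight.

For $d=1$ this is the condition defining the class $\mathcal D_0(\beta_n,T_n)$ of Shimizu (2012a). Our first theorem does not require a deterministic rate, so we also need a measure of mixed normality that does not refer to one. For a function $\chi$ on $\mathbb R$, let $\|\chi\|$ be the larger of its supremum norm and its Lipschitz constant. Let $N$ be a standard normal variable independent of $X$.

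**Definition 2** For $v\ge0$, put

$$\Delta_T(v)=\sup_{f,G}\Big|E\big[\{f(Z_T)-Ef(N)\}\,G(\log I_T);\ I_T>0\big]\Big|,$$

where $\|f\|\le1$, $\|G\|\le1$, and $G(y)=0$ whenever $e^y\le v$. Put $\Delta_T=\Delta_T(0)$.

When $I_T\to\infty$, the relation $\Delta_T\to0$ says that $Z_T$ is asymptotically standard normal and asymptotically independent of $\log I_T$. The quantity $\Delta_T(v)$ concerns only those paths whose information exceeds $v$. Multiplying $G$ by a piecewise linear cutoff gives

$$\Delta_T\le2\Delta_T(v)+2P(I_T<ev). \tag{2}$$

We call a sequence of experiments *mixed normal* if every subsequence has a further subsequence that is LAMN. For $X\in\mathcal D(\beta_n)$, the continuously observed model is mixed normal at rate $\sqrt{\beta_n}$ exactly when $\Delta_{T_n}\to0$.

## 3 Asymptotic properties of the likelihood and an M-estimator

### 3.1 Results for continuous observations

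**Theorem 1**

(a) *If $v_T/T^2\to\infty$, then $\Delta_T(v_T)\to0$ as $T\to\infty$. In particular, $\Delta_T\to0$ along any horizons $T\to\infty$ for which $I_T/T^2\to\infty$ in probability.*

(b) *Suppose that $\mu_0\ne0$ and $v_T/T\to\infty$. There is a deterministic set $\mathcal E$ with $\mathrm{Leb}(\mathcal E\cap[0,T])=o(\sqrt T)$ such that $\Delta_T(v_T)\to0$ as $T\to\infty$ outside $\mathcal E$. In particular, if $I_T/T\to\infty$ in probability, then $\Delta_T\to0$ outside a set of this size.*

When a deterministic rate exists, the horizons at which mixed normality holds can be identified.

**Theorem 2** *Suppose that $\mu_0\neq0$ and $X\in\mathcal D(\beta_n)$ with $\beta_n/T_n\to\infty$. Then $\Delta_{T_n}\to0$ if and only if*

$$\frac{I_{T_n(1+r/\sqrt{\beta_n})}}{I_{T_n(1-r/\sqrt{\beta_n})}}\xrightarrow{P}1\qquad\text{for every }r>0. \tag{3}$$

Thus, in Case 2 with $\mu_0\ne0$, the only obstruction is a burst of information within a window of length $O(T_n/\sqrt{\beta_n})$ around the horizon.

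### 3.2 Results for discrete observations

Write $h=h_n$. Let $\varphi_t$ be the flow of $\dot x=U(x)$, and put

$$\bar a(x,\mu)=\frac1h\int_0^ha(\varphi_{\mu s}(x))\,ds .$$

Let $m(x,\vartheta)$ and $\Sigma(x,\vartheta)$ be the mean and covariance at time $h$ of the solution of (1) started at $x$. Set

$$U_i=U(X_{t_{i-1}}),\qquad B_i(\mu)=\bar a(X_{t_{i-1}},\mu)^{-1},$$

$$e_i(\vartheta)=X_{t_i}-m(X_{t_{i-1}},\vartheta),\qquad \Sigma_i(\vartheta)=\Sigma(X_{t_{i-1}},\vartheta).$$

Our contrast function is $Q_n=\Psi_1^2+\Psi_2^2$, where

$$\Psi_1(\vartheta)=\sum_{i=1}^nU_i^\top B_i(\mu)e_i(\vartheta),\qquad
\Psi_2(\vartheta)=\frac1h\sum_{i=1}^n\operatorname{tr}\Big[B_i(\mu)\big\{e_i(\vartheta)e_i(\vartheta)^\top-\Sigma_i(\vartheta)\big\}\Big].$$

It does not involve $\beta_n$. Let $\hat\vartheta_n=(\hat\mu_n,\hat\sigma_n)$ be any measurable minimizer of $Q_n$ on $\Theta$. Finally, put

$$K_n(\mu)=h\sum_{i=1}^nU_i^\top B_i(\mu)U_i,\qquad J_n=\frac{K_n(\mu_0)}{\sigma_0},\qquad \mathcal S_n=\frac{\Psi_1(\vartheta_0)}{\sigma_0}.$$

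**Theorem 3** *Suppose that $X\in\mathcal D(\beta_n)$ and*

$$\beta_n/(1+nh_n^2)\to\infty. \tag{4}$$

*Then $J_n/\beta_n$, $\beta_n/J_n$ and $\mathcal S_n/\sqrt{\beta_n}$ are tight, and the following hold.*

(a) *For $u_n=O(\beta_n^{-1/2})$, the log-likelihood ratio of $(\mu_0+u_n,\sigma_0)$ to $\vartheta_0$ based on $(X_{t_i})_{i\le n}$ equals*

$$u_n\mathcal S_n-\tfrac12u_n^2J_n+o_P(1).$$

(b) *The estimator satisfies*

$$\hat\mu_n-\mu_0=\frac{\mathcal S_n}{J_n}+o_P(\beta_n^{-1/2}),\qquad
\sqrt n(\hat\sigma_n-\sigma_0)\xrightarrow{\mathcal D}\mathcal N(0,2\sigma_0^2/d).$$

**Remark 1** Condition (4) holds for every $h_n\to0$ if $\liminf\beta_n/T_n>0$. This includes all of Case 2.

**Remark 2** The rate $\sqrt{\beta_n}$ is optimal, even if the whole path and $\sigma_0$ are known. Indeed, the log-likelihood ratio at $\mu_0+\beta_n^{-1/2}$ is tight under $P$, so $P$ is contiguous to this alternative. Hence no estimator has error $o_P(\beta_n^{-1/2})$ under both laws.

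**Theorem 4** *In addition to the assumptions of Theorem 3, suppose that one of the following holds:*

(i) *$\Delta_{T_n}\to0$, and $|V(\varphi_t(x))-V(x)|\lesssim|t|$ for all $t,x$, as is the case for constant $V$;*

(ii) *$\beta_n/n^2\to\infty$.*

*Then the discretely observed model for $\mu$ is mixed normal, and*

$$\sqrt{K_n(\hat\mu_n)/\hat\sigma_n}\;(\hat\mu_n-\mu_0)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Under* (i), *moreover, $J_n/I_{T_n}\to1$ in probability.*

By Theorem 3(b), $\hat\mu_n$ is then efficient in the sense of Jeganathan (1982) along every LAMN subsequence, even among estimators that use $\sigma_0$.

If the step is small enough, fitting the deterministic trajectory suffices.

**Corollary 1** *Suppose that $a$ has a Lipschitz gradient and $nh_n^2\to0$. Then Theorems 3 and 4 remain true when $m(x,\vartheta)$ and $\Sigma(x,\vartheta)$ are replaced in $Q_n$ by $\varphi_{\mu h}(x)$ and $\sigma h\bar a(x,\mu)$.*

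## 4 Examples

### 4.1 Repulsive fields

Suppose that $\mu_0>0$ and $x^\top U(x)\ge c|x|^2$ outside a ball, with $c>0$. The process leaves every ball by ellipticity. Outside a large ball, $\log|X_t|$ has drift at least $c\mu_0/2$ and bounded volatility. Hence $\liminf t^{-1}\log|X_t|>0$ almost surely, and Theorem 1(a) gives $\Delta_T\to0$.

This covers $U(x)=|x|\,w(x/|x|)$ for every Lipschitz map $w$ on the unit sphere with $\omega^\top w(\omega)>0$. The tangential part of $w$ is arbitrary, and we need not know whether $I_T$ has a deterministic order.

### 4.2 Exponential, polynomial and null-recurrent models

Here $d=1$ and $V=1$.

- Let $\mu_0>0$ and $U(x)=x+r(x)$, with $r$ Lipschitz and $|r(x)|\lesssim1+|x|^\kappa$ for some $\kappa<1$. Then $\beta_n=e^{2\mu_0T_n}$ (Dietz and Kutoyants 2003). We obtain the rates $(e^{\mu_0T_n},\sqrt n)$ and an efficient drift estimator for every $h_n\to0$. The rates in Shimizu (2012a, Sect. 4.4) are $(\sqrt{T_n},h_n^{-1/2})$.
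- Let $\mu_0>0$ and $U(x)=(1+x^2)^{\kappa/2}$, $0<\kappa<1$. With $\gamma=(1+\kappa)/(1-\kappa)$, the ratio $I_T/T^\gamma$ tends to a positive constant, so (3) holds. We obtain the rates $(T_n^{\gamma/2},\sqrt n)$ and an efficient drift estimator for every $h_n\to0$.
- In the null-recurrent model $U(x)=x/(1+x^2)$ of Höpfner and Kutoyants (2003), $\beta_n=T_n^\alpha$ with $0<\alpha<1$. Condition (4) becomes $h_nT_n^{1-\alpha}\to0$. Shimizu (2012a, Sect. 4.2) requires $h_nT_n^{2-\alpha}\to0$.

### 4.3 The threshold $T^2$

Take $d=1$, $V=1$ and $x_0=0$. For $U(x)=x$ and $\mu_0=0$, the information has order $T^2$ and $Z_T$ has the Dickey–Fuller law for every $T$. So the threshold in Theorem 1(a) cannot be lowered.

Nor can the exponent be lowered when $\mu_0>0$. Given $\gamma\in(1,2)$, define $\kappa\in(0,1/3)$ by $\gamma=(1+\kappa)/(1-\kappa)$, and take

$$U(x)=\max(1,x_+^\kappa)+\sum_{k\ge1}(\ell_k-|x-x_k|)_+,\qquad x_k=4^k,\quad\ell_k=x_k^{(1+\kappa)/2}.$$

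As $x\to\infty$,

$$F(x):=\int_0^xU\asymp x^{1+\kappa},\qquad A(x):=\int_0^x\frac{dy}{\mu_0U(y)}\asymp x^{1-\kappa}.$$

Since $X_t\to\infty$, Itô's formula for $F$ gives $\mu_0\sigma_0I_t\sim F(X_t)$ almost surely.

The expected occupation density at $x\ge0$ is

$$\frac2{\sigma_0}\int_x^\infty e^{-2\mu_0(F(y)-F(x))/\sigma_0}dy\lesssim\frac1{U(x)},$$

and it decays exponentially as $x\to-\infty$. Also $\int|U'|U^{-3}<\infty$ and $\int_0^xU^{-3}\lesssim x^{1-3\kappa}$. Itô's formula for $A$ therefore shows that the hitting time of $x$ is

$$\tau(x)=A(x)+O_P\big(x^{(1-3\kappa)/2}\big).$$

It follows that $I_T/T^\gamma$ and its inverse are tight as $T\to\infty$.

Take $T_k=A(x_k)$. Since $A(x_k+\ell_k)-A(x_k-\ell_k)=O(k)$, both times $\tau(x_k\pm\ell_k)$ equal $T_k+O_P(T_k^{1-\gamma/2})$. Between these times the information increases by a factor bounded away from one. Thus (3) fails, and $\Delta_{T_k}\not\to0$ by Theorem 2. The exceptional set in Theorem 1(b) is therefore necessary.

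### 4.4 The threshold $T$

Take $d=3$, $V$ the identity, $x_0=0$, $\vartheta_0=(1,1)$, and

$$U(x)=\big(-x_1,\ \cos x_1-e^{-1/4},\ \min(1,(x_2)_+)\big)^\top .$$

The first coordinate is an ergodic Ornstein–Uhlenbeck process, and the stationary mean of its cosine is $e^{-1/(4\mu)}$. Under $\mu=1+z/\sqrt T$, the functional central limit theorem shows that $T^{-1/2}X^{(2)}_{Tt}$ converges in law to

$$Y^z_t=c_1W_t^{(1)}+\tfrac14e^{-1/4}zt,\qquad c_1>0.$$

Hence $I_T/T$ converges in law to $c_2+\int_0^1\mathbf 1_{\{Y_t^z>0\}}dt$, with $c_2>0$. This law depends on $z$. By Lemma 1 below, $\liminf_{T\to\infty}\Delta_T>0$. So Theorems 1(b) and 2 both fail for information of order $T$.

## 5 Concluding remarks

Under (A), mixed normality follows from the growth of the information above $T^2$. For $\mu_0\ne0$ it holds at most horizons as soon as the information outgrows $T$. Theorem 3 answers the question of Shimizu (2012a) on the optimal drift rate, in every dimension, for the models satisfying (A) and (4).

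Some cases remain open. We do not treat non-Lipschitz coefficients, unbounded $V$, or discrete data with $\beta_n=O(nh_n^2)$. If $V$ oscillates rapidly along the flow and $\beta_n=O(n^2)$, Theorem 3 applies, but we do not claim mixed normality of the sampled model.

The multiplicative form of (1) is essential for Theorem 1. With an additional known drift, no polynomial threshold suffices. Consider, started at zero,

$$dX^{(1)}=\mu X^{(d)}dt+dW^{(1)},\qquad dX^{(j)}=X^{(j-1)}dt+dW^{(j)}\quad(2\le j\le d).$$

Under $\mu=z/T^d$, the ratio $I_T/T^{2d}$ converges in law to $\int_0^1Y_t^2dt$, where $(d/dt)^dY=zY+\dot W^{(1)}$ with zero initial data. The mean of this limit increases with $z\ge0$, so the model is not mixed normal at $\mu_0=0$.

## 6 Proofs

### 6.1 Auxiliary results

The first lemma is the classical characterization mentioned in Sect. 1.2.

**Lemma 1** *Let $P_n^z$, $z\in\mathbb R$, be equivalent laws. Suppose that under $P_n^0$,*

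$$\log(dP_n^z/dP_n^0)=z\xi_n-z^2\eta_n/2+o_P(1),\qquad(\xi_n,\eta_n)\xrightarrow{\mathcal D}(\xi,\eta),$$

*with $\eta>0$. Then $\xi$ has conditional law $\mathcal N(0,\eta)$ given $\eta$ if and only if, for every $z$, $P_n^z$ is contiguous to $P_n^0$ and $\eta_n\xrightarrow{\mathcal D}\eta$ under $P_n^z$.*

*Proof* By Le Cam's first and third lemmas, the second statement is equivalent to $E[e^{z\xi-z^2\eta/2}\mid\eta]=1$ for every $z$. So is the first. □

Put $R_t=\sqrt{\sigma_0}\int_0^tV(X_s)dW_s$ and $\zeta_t=\sup_{t-1\le s\le t}|R_s-R_{t-1}|$. Since $V$ is bounded, $E\zeta_t^2\lesssim1$.

**Lemma 2** *For $t\ge1$, $\ \sup_{t-1\le s\le t}S(X_s)\lesssim I_t+\zeta_t^2$.*

*Proof* For $s,s'\in[t-1,t]$, the Lipschitz property gives

$$|U(X_s)|\le|U(X_{s'})|+C\Big|\int_{s'}^s|U(X_r)|\,dr\Big|+C\zeta_t .$$

By Gronwall's inequality, applied forwards or backwards, $|U(X_s)|\lesssim|U(X_{s'})|+\zeta_t$. Square this and integrate over $s'$, using $S\asymp|U|^2$. □

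The next lemma turns a change of $\mu$ into a change of time.

**Lemma 3** *Let $c\in[1/2,3/2]$ and $T\ge1$. There is a continuous process $Y$, on the same probability space as $X$, with the following properties.*

(i) *The variable $D^*=\sup_{t\le cT}|X_t-Y_t|$ satisfies $ED^*\lesssim|c-1|\sqrt T$.*

(ii) *The total variation distance between the law of $(Y_{ct})_{t\le T}$ and the law on $[0,T]$ of* (1) *with parameter $(c\mu_0,\sigma_0)$ is $\lesssim|c-1|\sqrt T$.*

*Proof* Put $\varepsilon=|c-1|$. For a constant $K$, let $Y_0=x_0$ and

$$dY_t=\mu_0U(Y_t)\,dt+\sqrt{\sigma_0/c}\;V(Y_t)\,dW_t+K(X_t-Y_t)\,dt. \tag{5}$$

The diffusion coefficient of $D=X-Y$ has norm $\lesssim|D|+\varepsilon$. By Itô's formula, the drift of $|D|^2$ is at most $(C-2K)|D|^2+C\varepsilon^2$, where $C$ does not depend on $K$. Choose $2K=C+1$. Optional stopping then gives

$$E\int_0^{cT}|D_t|^2dt\lesssim\varepsilon^2T,\qquad P(D^*\ge r)\lesssim\varepsilon^2T/r^2\quad(r>0).$$

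Integrating the second bound proves (i).

For (ii) we may assume $\varepsilon^2T\le1$. Put $k_t=K\sqrt{c/\sigma_0}\,V(Y_t)^{-1}D_t$, and let $\tau$ be the first time at which $\int_0^t|k_s|^2ds=1$. Then $P(\tau\le cT)\lesssim\varepsilon^2T$. Let $Y'$ solve (5) with the feedback term switched off after $\tau$. Thus $Y'=Y$ up to time $\tau$.

By Novikov's criterion and Girsanov's theorem, $W_t+\int_0^{t\wedge\tau}k_sds$ is a Wiener process on $[0,cT]$ under an equivalent measure $P'$. The relative entropy of $P$ with respect to $P'$ is

$$\frac12E\int_0^{cT\wedge\tau}|k_s|^2ds\lesssim\varepsilon^2T .$$

Under $P'$, the process $Y'$ solves (1) with parameter $(\mu_0,\sigma_0/c)$. Hence $(Y'_{ct})$ solves it with parameter $(c\mu_0,\sigma_0)$. Uniqueness in law and Pinsker's inequality give (ii). □

**Proposition 1** *Let $\mu_0\ne0$, $T\ge1$ and $|u|\le|\mu_0|/2$. If $\chi$ vanishes on $[-\infty,\log T]$, then*

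$$\Big|E\big[e^{uM_T-u^2I_T/2}\chi(\log I_T)\big]-E\chi\big(\log I_{(1+u/\mu_0)T}\big)\Big|\lesssim\|\chi\|\,|u|\sqrt T .$$

*Proof* Apply Lemma 3 with $c=1+u/\mu_0$, and put $\bar I=\sigma_0^{-1}\int_0^TS(Y_{ct})dt$. The first expectation is that of $\chi(\log I_T)$ under $(c\mu_0,\sigma_0)$. By Lemma 3(ii), it differs from $E\chi(\log\bar I)$ by $\lesssim\|\chi\||u|\sqrt T$.

Assumption (A) gives

$$|g(x)-g(y)|\lesssim(1+|g(x)|)\,|x-y|. \tag{6}$$

By Minkowski's inequality,

$$\big|\sqrt{c\bar I}-\sqrt{I_{cT}}\big|\lesssim D^*\big(\sqrt T+\sqrt{I_{cT}}\big).$$

If $\max(\bar I,I_{cT})\le T$, then $\chi$ vanishes at both logarithms. Otherwise, the last bound gives $|\log\bar I-\log I_{cT}|\lesssim D^*+|u|$ whenever $D^*$ is below a fixed small constant. Above that constant we use the boundedness of $\chi$. In all cases,

$$|\chi(\log\bar I)-\chi(\log I_{cT})|\lesssim\|\chi\|(D^*+|u|).$$

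Lemma 3(i) completes the proof. □

For an integer $k$, let $\Lambda_k(t)$ be $\log I_t$ truncated to the interval $[k-2,k+2]$, with $I_t=0$ for $t\le0$. This function is nondecreasing, with total increase at most 4. For $\mathcal K\subset\mathbb Z$, put

$$H(T,r,\mathcal K)=\sum_{k\in\mathcal K}E\Big[\Lambda_k\big(T+rTe^{-k/2}\big)-\Lambda_k\big(T-rTe^{-k/2}\big)\Big].$$

**Lemma 4** *Let $\mu_0\ne0$ and $T_n\to\infty$. Suppose that $\min\mathcal K_n-\log T_n\to\infty$ and that $H(T_n,r,\mathcal K_n)\to0$ for every $r>0$. If $\|f_n\|,\|G_n\|\le1$ and $G_n$ vanishes outside $\bigcup_{k\in\mathcal K_n}[k,k+1]$, then*

$$E\big[\{f_n(Z_{T_n})-Ef_n(N)\}G_n(\log I_{T_n})\big]\to0 .$$

*Proof* We may assume $G_n\ge0$. Write $T,I,M,Z$ for $T_n,I_{T_n},M_{T_n},Z_{T_n}$. Fix $\varepsilon\in(0,1/2]$ and put

$$\chi_j(y)=G_n(y)\,(1-|y/\varepsilon-j|)_+,\qquad j\in\mathbb Z,$$

so that $\sum_j\chi_j=G_n$. Keep only those $j$ with $\chi_j\not\equiv0$. For each of them choose $k(j)\in\mathcal K_n$ such that $j\varepsilon$ is within $\varepsilon$ of $[k(j),k(j)+1]$. Each $k$ is chosen at most $3+1/\varepsilon$ times.

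Define a sub-probability measure by

$$\nu_n(dx)=\sum_jE\big[\chi_j(\log I);\ e^{-j\varepsilon/2}M\in dx\big].$$

Define $\nu_n'$ in the same way, with $\sqrt I\,N$ in place of $M$.

Fix $z\ne0$, and put $u_j=ze^{-j\varepsilon/2}$ and $\psi_j(y)=\chi_j(y)\exp(u_j^2e^y/2)$. The norms $\|\psi_j\|$ are bounded in terms of $z$ and $\varepsilon$, and

$$\int e^{zx}d\nu_n=\sum_jE\big[e^{u_jM-u_j^2I/2}\psi_j(\log I)\big],\qquad
\int e^{zx}d\nu_n'=\sum_jE\psi_j(\log I).$$

The function $\psi_j$ is supported in $[k(j)-2,k(j)+2]$, so

$$|\psi_j(\log I_t)-\psi_j(\log I_T)|\le\|\psi_j\|\,|\Lambda_{k(j)}(t)-\Lambda_{k(j)}(T)|.$$

Also $|u_j|\le2|z|e^{-k(j)/2}$. For large $n$, Proposition 1 applies to every $j$, and summation gives

$$\Big|\int e^{zx}d(\nu_n-\nu_n')\Big|\le C_{z,\varepsilon}\Big\{\sqrt T\,e^{-\min\mathcal K_n/2}+H\big(T,2|z/\mu_0|,\mathcal K_n\big)\Big\}\to0 .$$

For $z=0$ the left side is zero.

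Each $\nu_n'$ is a mixture of centred normal laws with variances in $[e^{-\varepsilon},e^\varepsilon]$. Every subsequence therefore has a further subsequence along which $\nu_n'$ converges weakly, together with its moment generating function. By the continuity theorem for moment generating functions, $\nu_n$ has the same limit. Hence $\int f_n\,d(\nu_n-\nu_n')\to0$. Taking $z=\pm1$ also shows that $\limsup\int|x|\,d(\nu_n+\nu_n')$ is bounded by an absolute constant.

When $\chi_j(\log I)>0$, the number $x=e^{-j\varepsilon/2}M$ satisfies $|Z-x|\le\varepsilon|x|$. The same holds for $N$ and $x=e^{-j\varepsilon/2}\sqrt I N$. The expectation in the statement is therefore asymptotically at most $C\varepsilon$ in absolute value. Let $\varepsilon\to0$. □

### 6.2 Proof of Theorem 1

(a) If $\mu_0=0$, then $EI_T=O(T^2)$, so $\Delta_T(v_T)\le2P(I_T>v_T)\to0$.

Let $\mu_0\ne0$. For $k\ge2$ and $1\le t\le t'$, Lemma 2 gives

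$$E[\Lambda_k(t')-\Lambda_k(t)]=E\int_t^{t'}\frac{S(X_s)}{\sigma_0I_s}\mathbf 1_{\{|\log I_s-k|<2\}}\,ds\lesssim t'-t .$$

Take $\mathcal K=\{k:k\ge\lfloor\log v_T\rfloor\}$. For large $T$ we obtain $H(T,r,\mathcal K)\lesssim rT/\sqrt{v_T}\to0$, and Lemma 4 applies.

(b) For $T=2^l$, put

$$v=\inf_{T\le t<2T}v_t,\qquad\delta=\sqrt{T/v},\qquad\mathcal K=\{k:k\ge\lfloor\log v\rfloor\}.$$

Then $\delta\to0$ as $l\to\infty$. By monotonicity, $\int_{\mathbb R}\{\Lambda_k(t+s)-\Lambda_k(t-s)\}dt\le8s$. Therefore

$$\int_T^{2T}H(t,r,\mathcal K)\,dt\lesssim rT/\sqrt v=r\delta\sqrt T .$$

Let $\mathcal E\cap[T,2T)$ be the set where $H(t,\delta^{-1/3},\mathcal K)>\delta^{1/3}$. Its measure is $\lesssim\delta^{1/3}\sqrt T$. Summing over $l$ gives the required size of $\mathcal E$. Since $H$ is nondecreasing in $r$, Lemma 4 applies along every sequence tending to infinity outside $\mathcal E$.

The final assertions of (a) and (b) follow from (2), on choosing $v_T$ so that also $I_T/v_T\to\infty$ in probability. □

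### 6.3 Proof of Theorem 2

Suppose that (3) holds. By bounded convergence, for fixed $r$ and $l$,

$$H\big(T_n,r,\{k:|k-\log\beta_n|\le l\}\big)\to0 .$$

A diagonal argument gives $l_n\to\infty$ for which this holds for every $r$, with $\log(\beta_n/T_n)-l_n\to\infty$. By tightness, cutting $G$ off outside $|y-\log\beta_n|\le l_n-1$ changes the expectation in Definition 2 by $o(1)$. Lemma 4 gives $\Delta_{T_n}\to0$.

Conversely, suppose that $\Delta_{T_n}\to0$, and pass to a subsequence along which $I_{T_n}/\beta_n\xrightarrow{\mathcal D}\eta$. By Lemma 1, the same convergence holds under $\mu_0+z/\sqrt{\beta_n}$.

Apply Proposition 1 with $z=\pm r\mu_0$, $u=z/\sqrt{\beta_n}$ and $\chi=\chi_0(\cdot-\log\beta_n)$, where $\chi_0$ is Lipschitz with compact support. It shows that both variables

$$\xi_n^\pm=\log\big(I_{T_n(1\pm r/\sqrt{\beta_n})}/\beta_n\big)$$

converge in law to $\log\eta$ under $P$. Thus the nonnegative variable $\arctan\xi_n^+-\arctan\xi_n^-$ has mean tending to zero. Together with tightness, this gives (3). □

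### 6.4 Estimates for one sampling interval

In this subsection $X$ starts at an arbitrary point $x$, and $h\le1/4$. All bounds are uniform in $x$ and $h$, and $\|\cdot\|_p$ is the $L^p$ norm. Put

$$\rho=|U(x)|,\quad x_s=\varphi_{\mu_0s}(x),\quad\zeta=\sup_{s\le h}|X_s-x_s|,\quad\bar R_t=\sqrt{\sigma_0}\int_0^tV(x_s)\,dW_s .$$

Write $\delta_\mu=\mu-\mu_0$ and $\delta_\sigma=\sigma-\sigma_0$.

**Lemma 5** *For $t\le h$ and some $c>0$,*

$$\begin{gathered}|U(x_t)-U(x)|\lesssim h\rho,\qquad Ee^{c\zeta^2/h}\lesssim1,\\
\|X_t-x_t-\bar R_t\|_4\lesssim h,\qquad|m(x,\vartheta_0)-x_h|\lesssim h^{3/2}.\end{gathered} \tag{7}$$

*Moreover, for $\vartheta\in\Theta$,*

$$\begin{aligned}
|\bar a(x,\mu)-\bar a(x,\mu_0)|&\lesssim|\delta_\mu|h\rho,\\
|m(x,\vartheta)-m(x,\vartheta_0)-\delta_\mu hU(x)|&\lesssim|\delta_\mu|(h^2\rho+h^{3/2})+|\delta_\sigma|h^{3/2},\\
|\Sigma(x,\vartheta)-\Sigma(x,\vartheta_0)-\delta_\sigma h\bar a(x,\mu_0)|&\lesssim|\delta_\mu|h^2(1+\rho)+|\delta_\sigma|h^{3/2}.
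\end{aligned} \tag{8}$$

*Proof* For bounded $t$, Gronwall's inequality gives $|U(\varphi_t(x))|\lesssim\rho$. This yields the first bounds in (7) and (8). Next,

$$X_t-x_t=\mu_0\int_0^t\{U(X_s)-U(x_s)\}\,ds+R_t. \tag{9}$$

Hence $\zeta\lesssim\sup_{s\le h}|R_s|$, which is sub-Gaussian at scale $\sqrt h$. The integral in (9) is $O(h\zeta)$, and $\|R_t-\bar R_t\|_4\lesssim\sqrt h\|\zeta\|_4$. This proves (7). The same argument applies uniformly to all parameters in $\Theta$.

For the rest of (8), change first $\sigma$ and then $\mu$, keeping the same $W$. In each step let $D$ be the difference of the two solutions, and let $e,e'$ be their centred values at time $h$. Then $\|e\|_2,\|e'\|_2\lesssim\sqrt h$, and the covariances differ by

$$E[(e'-e)e'^\top+e(e'-e)^\top]. \tag{10}$$

For the change of $\sigma$, Gronwall's inequality gives $\sup_{t\le h}\|D_t\|_2\lesssim|\delta_\sigma|\sqrt h$. Substituting this in the equation for $D$ gives $|ED_h|\lesssim|\delta_\sigma|h^{3/2}$ and

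$$\Big\|e'-e-(\sqrt\sigma-\sqrt{\sigma_0})\int_0^hV(x_s)\,dW_s\Big\|_2\lesssim|\delta_\sigma|h .$$

By (7), the quantity (10) is $\delta_\sigma h\bar a(x,\mu_0)+O(|\delta_\sigma|h^{3/2})$.

For the change of $\mu$, the forcing term of $D$ is $\delta_\mu\int_0^tU(X_s)ds$, where $X$ now has parameter $(\mu_0,\sigma)$. Thus $\sup_{t\le h}\|D_t\|_2\lesssim|\delta_\mu|(h\rho+h^{3/2})$. Substitution gives

$$|ED_h-\delta_\mu hU(x)|\lesssim|\delta_\mu|(h^2\rho+h^{3/2}),\qquad\|e'-e\|_2\lesssim|\delta_\mu|h^{3/2}(1+\rho).$$

Using (10) again completes the proof. □

The score of a single transition is $E[M_h\mid X_h]$. To approximate it we use the following bound of Peszat and Zabczyk (1995). For Lipschitz coefficients and bounded $V^{-1}$, the transition semigroup satisfies

$$|P_tf(y)-P_tf(y')|\lesssim t^{-1/2}\sup|f|\;|y-y'|,\qquad0<t\le1, \tag{11}$$

for every bounded measurable $f$.

**Lemma 6** *With $e=X_h-m(x,\vartheta_0)$,*

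$$\big\|E[M_h\mid X_h]-\sigma_0^{-1}U(x)^\top\bar a(x,\mu_0)^{-1}e\big\|_2\lesssim h^{7/12}\rho+h .$$

*Proof* Put $\bar a_t=t^{-1}\int_0^ta(x_s)ds$ and

$$\xi_t=\sigma_0^{-1/2}\int_0^t\{V(x_s)^{-1}U(x)\}^\top dW_s-\sigma_0^{-1}U(x)^\top\bar a_t^{-1}\bar R_t .$$

By (6) and (7),

$$\|M_h-\sigma_0^{-1}U(x)^\top\bar a_h^{-1}e-\xi_h\|_2\lesssim h(1+\rho).$$

It remains to bound $E[\xi_h\mid X_h]$.

For each $t$, the centred variables $\xi_t$ and $\bar R_t$ are jointly Gaussian and uncorrelated, hence independent. Also $\|\xi_t\|_4\lesssim\rho\sqrt h$, and $\|\xi_h-\xi_t\|_2\lesssim\rho\sqrt{h-t}$ for $h/2\le t\le h$.

Take $t=h-h^{3/2}$ and $|f|\le1$. The Markov property, the independence just noted, (7) and (11) give

$$|E[\xi_hf(X_h)]|\le\|\xi_h-\xi_t\|_2+\big|E\big[\xi_t\{P_{h-t}f(X_t)-P_{h-t}f(x_t+\bar R_t)\}\big]\big|\lesssim\rho h^{3/4}.$$

So $\|E[\xi_h\mid X_h]\|_1\lesssim\rho h^{3/4}$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ finishes the proof. □

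### 6.5 Proof of Theorem 3

Write $\beta=\beta_n$, $\rho_i=|U_i|$ and $e_i=e_i(\vartheta_0)$. Let $\zeta^{(i)}$ be the variable $\zeta$ for the $i$th interval, and let $E_i$ be conditional expectation given the past at time $t_{i-1}$.

We use Lenglart's inequality in two forms. A sum of nonnegative adapted terms is $O_P(r_n)$ if the sum of their conditional means is. A martingale is $O_P(\sqrt{r_n})$ if its predictable bracket is $O_P(r_n)$. Both statements also hold with $o_P$.

Put $A_n=h\sum\rho_i^2$. On the $i$th interval, $|U(X_s)-U_i|\lesssim h\rho_i+\zeta^{(i)}$. Hence

$$\Big|\sqrt{A_n}-\Big(\int_0^{T_n}|U(X_s)|^2ds\Big)^{1/2}\Big|\le Ch\sqrt{A_n}+O_P\big(\sqrt{nh^2}\big). \tag{12}$$

By (4), $A_n/\beta$ and its inverse are tight. We have $K_n(\mu)\asymp A_n$ uniformly in $\mu$, and the bracket of $\mathcal S_n$ is $\lesssim A_n$. This proves the tightness assertions. The Cauchy–Schwarz inequality and Lemma 2 also give

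$$\sum_i\rho_i=O_P\big(\sqrt{n\beta/h}\big),\qquad h\max_i\rho_i^2=O_P(h\beta+hT_n)=o_P(\beta). \tag{13}$$

*Proof of* (a). Write $u=u_n$ and $\kappa_i^2=u^2(h\rho_i^2+h^2)$. Then $\sum\kappa_i^2=O_P(1)$ and $\max\kappa_i=o_P(1)$. We may thus discard the terms with $\kappa_i>1$, which is a predictable condition.

Let $\mathcal L_i$ be the continuous likelihood ratio on the $i$th interval. By the Markov property, the discrete likelihood ratio is $\prod L_i$, where

$$L_i=E[\mathcal L_i\mid X_{t_{i-1}},X_{t_i}].$$

We have $u^2(I_{t_i}-I_{t_{i-1}})\lesssim\kappa_i^2+u^2h(\zeta^{(i)})^2$. By (7), the likelihood ratio process on this interval has bounded conditional moments of any fixed order, for large $n$. Two applications of the Burkholder–Davis–Gundy inequality give

$$E_i\big|\mathcal L_i-1-u(M_{t_i}-M_{t_{i-1}})\big|^2\lesssim\kappa_i^4 .$$

Put $s_i=\sigma_0^{-1}U_i^\top B_i(\mu_0)e_i$, so that $\sum s_i=\mathcal S_n$. By Lemma 6, $L_i-1=us_i+r_i$, where $E_ir_i=0$ and

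$$\sum_iE_ir_i^2\lesssim\sum_i(\kappa_i^4+h^{1/6}\kappa_i^2)+u^2nh^2=o_P(1).$$

Thus $\sum r_i$ and $\sum r_i^2$ are $o_P(1)$.

By (7), $\sum E_is_i^2=J_n(1+O(\sqrt h))$ and $\sum E_i(us_i)^4\lesssim\sum\kappa_i^4=o_P(1)$. Therefore $u^2\sum s_i^2=u^2J_n+o_P(1)$ and $\max|us_i|=o_P(1)$. Expanding $\log L_i$ to second order proves (a).

*Proof of* (b). Put $x=\sqrt\beta\,\delta_\mu$ and $y=\sqrt n\,\delta_\sigma$. We claim that

$$\frac{\Psi_1(\vartheta)}{\sqrt\beta}=\frac{\Psi_1(\vartheta_0)}{\sqrt\beta}-\frac{K_n(\mu)}\beta\,x+o_P(1)(|x|+|y|), \tag{14}$$

$$\frac{\Psi_2(\vartheta)}{\sqrt n}=\frac{\Psi_2(\vartheta_0)}{\sqrt n}-d\cdot y+o_P(1)(|x|+|y|)+O_P(n^{-1/2})\,x^2, \tag{15}$$

uniformly over the whole of $\Theta$.

Write $e_i-e_i(\vartheta)=b_i=\delta_\mu hU_i+w_i$, where $w_i$ obeys the second bound in (8). By (8) and (13),

$$\sum_i\big|U_i^\top\{B_i(\mu)-B_i(\mu_0)\}e_i\big|\lesssim|\delta_\mu|\sum_ih\rho_i^2|e_i|=|\delta_\mu|\,O_P(\sqrt h\,\beta), \tag{16}$$

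$$\sum_i\rho_i|w_i|=|\delta_\mu|\,O_P(h\beta+h\sqrt{n\beta})+|\delta_\sigma|\,O_P(h\sqrt{n\beta}).$$

In view of (4), these bounds prove (14).

The difference $\Psi_2(\vartheta)-\Psi_2(\vartheta_0)$ is the sum of the following four terms. We estimate them by (8) and (13), using also (16) for the third:

$$\begin{aligned}
\frac1h\sum_i\operatorname{tr}\big[\{B_i(\mu)-B_i(\mu_0)\}\{e_ie_i^\top-\Sigma_i(\vartheta)\}\big]&=|\delta_\mu|\,O_P(\sqrt{nh\beta}),\\
-\frac1h\sum_i\operatorname{tr}\big[B_i(\mu_0)\{\Sigma_i(\vartheta)-\Sigma_i(\vartheta_0)\}\big]&=-nd\,\delta_\sigma+|\delta_\mu|\,O_P(nh+\sqrt{nh\beta})+|\delta_\sigma|\,O(n\sqrt h),\\
-\frac2h\sum_ib_i^\top B_i(\mu)e_i&=O_P(1)(|x|+x^2)+|\delta_\mu|\,O_P(h\sqrt{n\beta}+nh)+|\delta_\sigma|\,O_P(nh),\\
\frac1h\sum_ib_i^\top B_i(\mu)b_i&=O_P(1)\,x^2+O(nh^2)\,\delta_\sigma^2 .
\end{aligned}$$

Since $\delta_\sigma$ is bounded and $nh^2=o(\beta)$, this proves (15).

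In $\Psi_2(\vartheta_0)$, replace $e_i$ by the corresponding Gaussian variable $\bar R_h$, and $\Sigma_i(\vartheta_0)$ by its covariance. By (7), the error is a martingale with bracket $O(nh)$. The new summands are independent copies of $\sigma_0(\chi^2_d-d)$. Hence

$$\Psi_2(\vartheta_0)/\sqrt n\xrightarrow{\mathcal D}\mathcal N(0,2d\sigma_0^2). \tag{17}$$

Consider the box $|x|,|y|\le K$. By (14) and (15), with probability arbitrarily close to one for large $K$ and $n$, $\Psi_1$ has the sign of $-x$ on the faces $|x|=K$, and $\Psi_2$ has the sign of $-y$ on the faces $|y|=K$. The Poincaré–Miranda theorem then gives a common zero. So $Q_n(\hat\vartheta_n)=0$ with probability tending to one.

At any common zero in $\Theta$, (14) gives $|x|\le O_P(1)+o_P(1)|y|$. Since $|y|\lesssim\sqrt n$, it follows that $x^2/\sqrt n=o_P(1)(1+|y|)$. Now (15) gives $y=O_P(1)$, and hence $x=O_P(1)$. By (8) and (13),

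$$|K_n(\hat\mu_n)-K_n(\mu_0)|\lesssim|\hat\mu_n-\mu_0|\,A_n\,h\max_i\rho_i=o_P(\beta). \tag{18}$$

Assertion (b) follows from (14), (15), (17) and (18). □

### 6.6 Proof of Theorem 4

Under (ii) we have $\beta_n/T_n^2\to\infty$. Then $\mu_0\ne0$, as noted in Sect. 6.2, and $\Delta_{T_n}\to0$ by Theorem 1(a). So the continuously observed model is mixed normal in both cases.

Pass to a subsequence along which the normalized scores and informations of both models converge in law. Fix $z$, and put $u=z/\sqrt\beta$. By Lemma 1, the laws under $\mu_0+u$ are contiguous to $P$, and $I_{T_n}/\beta$ has the same limit law under both. Contiguity passes to the discrete sample.

By Theorem 3(a) and Lemma 1, it suffices to show that $J_n/\beta$ also has the same limit law under both. The studentized limit then follows from Theorem 3(b) and (18).

*Case* (i). On the $i$th interval, (6), (7) and the condition on $V$ give

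$$|g(X_s)-g(X_{t_{i-1}})|\lesssim h\rho_i+(1+\rho_i)\zeta^{(i)} .$$

The integral of the square of the left side over $[0,T_n]$ is therefore $O_P(h\beta+nh^2)=o_P(\beta)$. Also $\bar a(x,\mu_0)=a(x)+O(h)$. Hence $J_n/I_{T_n}\to1$ under $P$, and by contiguity under $\mu_0+u$.

*Case* (ii). Put $q(x)=\{U(x)^\top\bar a(x,\mu_0)^{-1}U(x)\}^{1/2}$, so that $q\asymp|U|$. For $|s|\le h$,

$$|q(x)-q(x')|\lesssim(1+q(x))|x-x'|,\qquad|q(\varphi_s(x))-q(x)|\lesssim q(x)|s|/h. \tag{19}$$

The second bound holds because replacing $x$ by $\varphi_s(x)$ shifts the averaging window in $\bar a$ by $s/\mu_0$.

For a path $\omega$ and $c>0$, put

$$\Gamma(\omega,c)=\Big\{h\sum_{i=0}^{n-1}q(\omega_{ct_i})^2\Big\}^{1/2}.$$

Thus $\sigma_0J_n=\Gamma(X,1)^2$. Take $c=1+u/\mu_0$, $c_-=\min(c,1)$ and $c_+=\max(c,1)$. By (ii), $(c_+-c_-)T_n=o(h)$. So the intervals $[c_-t_i,c_+t_i]$ are disjoint for large $n$, and their lengths are uniformly $o(h)$.

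Inequality (12), applied with step $c_-h$, gives $\Gamma(X,c_-)=O_P(\sqrt\beta)$. By (7), the difference

$$X_{c_+t_i}-\varphi_{\mu_0(c_+-c_-)t_i}(X_{c_-t_i})$$

has conditional second moment $o(h)$ given the past at time $c_-t_i$. Now (19), Minkowski's inequality and Lenglart's inequality yield

$$\Gamma(X,c)-\Gamma(X,1)=o_P(\sqrt\beta).$$

Let $Y$ be the process of Lemma 3. Since $|c-1|\sqrt{T_n}\to0$, Lemma 3(i) and (19) give

$$|\Gamma(Y,c)-\Gamma(X,c)|\lesssim D^*\{\sqrt{T_n}+\Gamma(X,c)\}=o_P(\sqrt\beta).$$

By Lemma 3(ii), the law of $\sigma_0J_n$ under $\mu_0+u$ is within $o(1)$, in total variation, of the law of $\Gamma(Y,c)^2$ under $P$. This proves the claim. □

### 6.7 Proof of Corollary 1

The functions $\varphi_{\mu h}(x)$ and $\sigma h\bar a(x,\mu)$ also satisfy the last two bounds in (8). So (14) and (15) hold for the modified estimating functions, once their values at $\vartheta_0$ are controlled.

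By (9), $|EX_s-x_s|\lesssim h^{3/2}$ and

$$\Sigma(x,\vartheta_0)=\sigma_0\int_0^hEa(X_s)\,ds+O(h^2).$$

Since $a$ has a Lipschitz gradient, Taylor's formula gives $Ea(X_s)=a(x_s)+O(h)$. Thus $\Sigma(x,\vartheta_0)=\sigma_0h\bar a(x,\mu_0)+O(h^2)$.

Together with (7) and (13), this shows that the replacement changes $\Psi_1(\vartheta_0)$ by $O_P(h\sqrt{n\beta})$ and $\Psi_2(\vartheta_0)$ by $O_P(nh)$. When $nh^2\to0$, these changes are $o_P(\sqrt\beta)$ and $o_P(\sqrt n)$. The rest of the proofs is unchanged. □

## References

Bibby, B. M., Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli*, *1*, 17–39.

Dietz, H. M., Kutoyants, Yu. A. (2003). Parameter estimation for some non-recurrent solutions of SDE. *Statistics & Decisions*, *21*, 29–45.

Feigin, P. D. (1976). Maximum likelihood estimation for continuous-time stochastic processes. *Advances in Applied Probability*, *8*, 712–736.

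Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *38*, 711–737.

Hairer, M., Mattingly, J. C., Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, *149*, 223–259.

Höpfner, R., Kutoyants, Yu. A. (2003). On a problem of statistical inference in null recurrent diffusions. *Statistical Inference for Stochastic Processes*, *6*, 25–42.

Höpfner, R., Zeller, C. (2017). LAMN in a class of parametric models for null recurrent diffusions. arXiv:1711.01776.

Jacod, J. (2006). Parametric inference for discretely observed non-ergodic diffusions. *Bernoulli*, *12*, 383–401.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā, Series A*, *44*, 173–212.

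Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. *Econometric Theory*, *11*, 818–887.

Kasonga, R. A. (1990). Parameter estimation by deterministic approximation of a solution of a stochastic differential equation. *Communications in Statistics. Stochastic Models*, *6*, 59–67.

Kulik, A., Scheutzow, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. *Annals of Probability*, *48*, 3041–3076.

Le Cam, L., Yang, G. L. (1990). *Asymptotics in statistics*. New York: Springer.

Luschgy, H. (1992). Local asymptotic mixed normality for semimartingale experiments. *Probability Theory and Related Fields*, *92*, 151–176.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Ning, B. (2026). Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

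Peszat, S., Zabczyk, J. (1995). Strong Feller property and irreducibility for diffusions on Hilbert spaces. *Annals of Probability*, *23*, 157–172.

Shimizu, Y. (2012a). Estimation of parameters for discretely observed diffusion processes with a variety of rates for information. *Annals of the Institute of Statistical Mathematics*, *64*, 545–575.

Shimizu, Y. (2012b). Local asymptotic mixed normality for discretely observed non-recurrent Ornstein–Uhlenbeck processes. *Annals of the Institute of Statistical Mathematics*, *64*, 193–211.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Annals of Statistics*, *8*, 1375–1381.

van Zanten, H. (2000). A multivariate central limit theorem for continuous local martingales. *Statistics & Probability Letters*, *50*, 229–235.
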